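\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage{bm,mathtools,amsthm,hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bcR}{\boldsymbol{\mathcal{R}}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Small strokes of two interacting scallops: an elementary proof of the optimal phase}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A single hinged swimmer cannot advance in an inertialess fluid, but two of them can. Zoppello, Morandotti, and Bloomfield-Gad\^elha proved this for two nearly straight, nearly parallel scallops in a resistive force model with constant coupling. They also showed that the leading-order displacement produced by their small stroke is largest at phase difference $\pi/2$. Their proof expands a Lie bracket built from the inverse of a $6\times6$ matrix. Here we give a short proof that can be checked by hand. The force balances decouple exactly, two scalar torque equations remain, and Green's theorem gives the displacement. We recover all the original coefficients, with uniform remainders, for every fixed coupling in $(0,1)$ and all positive drag coefficients. The same formula shows that $\pi/2$ is also optimal, to leading order, for small sinusoidal strokes with the same initial data.
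\end{abstract}

\maketitle

\section{Introduction}

At zero Reynolds number, a swimmer that retraces its shapes also retraces its path. Purcell's scallop, made of two rigid links and one hinge, therefore ends every stroke where it began \cite{Purcell}. One way around this obstruction is to swim in company \cite{Lauga}. Lauga and Bartolo \cite{LB} and Alexander and Yeomans \cite{AY} showed that reciprocal swimmers can propel one another through the fluid.

Zoppello, Morandotti, and Bloomfield-Gad\^elha \cite{ZMB} studied this effect for two nearby scallops, using the interaction law of Man, Koens, and Lauga \cite{MKL}. Pairs of three-link swimmers were considered later \cite{AZN}. The main result of \cite{ZMB}, Theorem~2 there, concerns a small rectangular stroke started near the aligned configuration. To leading order the displacement is a non-zero multiple of $\sin^2\phi$, where $\phi$ is the phase difference, so it is maximal at $\phi=\pi/2$. The proof inverts the $6\times6$ resistance matrix, forms the Lie bracket of the two resulting vector fields on $\mathbb R^8$, and expands it to second order. The outcome of this computation is reported without its intermediate steps. We know of no other proof.

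In this work we prove the result without that inverse and without Lie brackets. The key observation is that the coupling cancels from the force balances. The translational velocities can thus be eliminated one scallop at a time, by solving diagonal systems. What remains is the $2\times2$ system \eqref{reduced}. Its right-hand side is already quadratically small, so its matrix needs to be inverted only at the aligned configuration. The displacement is then the integral of a polynomial one-form (Theorem~\ref{loop}), and the optimal phase follows (Theorem~\ref{main}). Two general ideas are borrowed. Expressing the effect of a small stroke as an area integral goes back to Shapere and Wilczek \cite{SW}, and the value of a well-chosen body frame is familiar from work on the three-link swimmer \cite{AR,HC}. From \cite{ZMB} the proof takes only the model and the strokes.

\section{The model}

For $i=1,2$, the $i$-th scallop consists of two links of length $L$ hinged at $\bx_i\in\mathbb R^2$. With $\be(\theta)\coloneqq(\cos\theta,\sin\theta)^\top$, their directions are
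\[
\be_i^+=\be(\theta_i),\qquad \be_i^-=\be(\theta_i+\sigma_i).
\]
The opening angles $\sigma_i$ are prescribed functions of time, and $\bx_i,\theta_i$ are the unknowns. Let $C_\parallel,C_\perp>0$ be the drag coefficients of Resistive Force Theory \cite{GH}. We choose units in which $L=C_\perp=1$, and set $k\coloneqq C_\parallel/C_\perp$. For $s\in[0,1]$, define
\[
\bJ_i^\pm\coloneqq\bI+(k-1)\,\be_i^\pm\otimes\be_i^\pm,\qquad
\bg_i^\pm(s)\coloneqq\bJ_i^\pm(\dot\bx_i+s\dot\be_i^\pm).
\]
Writing $\neg i\coloneqq3-i$, the force density on a link is \cite{MKL,ZMB}
\begin{equation}\label{density}
\bef_i^\pm=-\frac{\bg_i^\pm-\lambda\,\bg_{\neg i}^\pm}{1-\lambda^2},
\end{equation}
where the coupling $\lambda\in(0,1)$ is constant. Physically, $\lambda=\ln(h/L)/\ln(a/L)$ for nearly parallel scallops of thickness $a$ at distance $h$, with $a\ll h\ll L$. The motion is governed by the balance of forces and torques,
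\begin{equation}\label{balance}
\sum_\pm\int_0^1\bef_i^\pm\,\de s=\bzero,\qquad
\sum_\pm\int_0^1s\,\be_i^\pm\times\bef_i^\pm\,\de s=0,\qquad i=1,2.
\end{equation}
These are six linear equations for $(\dot\bx_1,\dot\theta_1,\dot\bx_2,\dot\theta_2)$. Up to a non-zero factor, their matrix is the resistance matrix $\bcR$ of \cite{ZMB}.

\section{The equations of motion}

We describe each scallop in a frame attached to its bisector. Put
\[
\alpha_i\coloneqq\frac{\sigma_i-\pi}2,\qquad \psi_i\coloneqq\theta_i+\alpha_i,\qquad
\bt_i\coloneqq\be(\psi_i),\qquad \bn_i\coloneqq\be(\psi_i+\pi/2).
\]
Then $\be_i^\pm=\bb_i\pm\ba_i$, where $\ba_i\coloneqq\cos\alpha_i\,\bt_i$ and $\bb_i\coloneqq-\sin\alpha_i\,\bn_i$. Omitting the index $i$, we have
\begin{equation}\label{ab}
\dot\ba=-\dot\alpha\sin\alpha\,\bt+\dot\psi\cos\alpha\,\bn,\qquad
\dot\bb=\dot\psi\sin\alpha\,\bt-\dot\alpha\cos\alpha\,\bn.
\end{equation}

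\subsection{Balance of forces}

Let $\mathbf S_i\coloneqq\sum_\pm\int_0^1\bg_i^\pm\,\de s$. The force balances read $\mathbf S_1=\lambda\mathbf S_2$ and $\mathbf S_2=\lambda\mathbf S_1$. Since $\lambda^2\neq1$, they are equivalent to $\mathbf S_1=\mathbf S_2=\bzero$, and we may treat one scallop at a time.

As $\dot\be^\pm\perp\be^\pm$, we have $\bJ^\pm\dot\be^\pm=\dot\be^\pm$. Hence $\mathbf S=\bzero$ means that, for some vector $\bG$,
\begin{equation}\label{G}
\bJ^\pm\big(\dot\bx+\tfrac12\dot\be^\pm\big)=\bJ^\pm\dot\bx+\tfrac12\dot\be^\pm=\pm\bG.
\end{equation}
Adding these two equations eliminates $\bG$. Applying $(\bJ^\pm)^{-1}=\bI+(k^{-1}-1)\be^\pm\otimes\be^\pm$ and subtracting eliminates $\dot\bx$. Thus
\[
(\bJ^++\bJ^-)\dot\bx=-\dot\bb,\qquad \big((\bJ^+)^{-1}+(\bJ^-)^{-1}\big)\bG=\dot\ba.
\]
Because $\sum_\pm\be^\pm\otimes\be^\pm=2(\ba\otimes\ba+\bb\otimes\bb)$, both matrices are diagonal in the basis $(\bt,\bn)$. They equal $2\diag(E,D)$ and $2k^{-1}\diag(D,E)$, respectively, where
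\[
D(\alpha)\coloneqq\cos^2\alpha+k\sin^2\alpha,\qquad E(\alpha)\coloneqq k\cos^2\alpha+\sin^2\alpha.
\]
By \eqref{ab},
\begin{equation}\label{velocity}
2\dot\bx=-\frac{\sin\alpha}{E}\,\dot\psi\,\bt+\frac{\cos\alpha}{D}\,\dot\alpha\,\bn,\qquad
\frac2k\,\bG=-\frac{\sin\alpha}{D}\,\dot\alpha\,\bt+\frac{\cos\alpha}{E}\,\dot\psi\,\bn.
\end{equation}
The first of these formulae, taken for both scallops, is equivalent to the force balances.

\subsection{Balance of torques}

By \eqref{G}, $\bg^\pm(s)=\pm\bG+(s-\frac12)\dot\be^\pm$, so $\int_0^1s\,\bg^\pm\,\de s=\pm\frac12\bG+\frac1{12}\dot\be^\pm$. For $i,j\in\{1,2\}$ it follows that
\[
M_{ij}\coloneqq6\sum_\pm\int_0^1s\,\be_i^\pm\times\bg_j^\pm\,\de s
=6\,\ba_i\times\bG_j+\ba_i\times\dot\ba_j+\bb_i\times\dot\bb_j.
\]
Insert \eqref{ab} and \eqref{velocity}, and use
\[
\bt_i\times\bn_j=-\bn_i\times\bt_j=\cos(\psi_i-\psi_j),\qquad
\bt_i\times\bt_j=\bn_i\times\bn_j=-\sin(\psi_i-\psi_j).
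\]
This gives $M_{ij}=P_{ij}\cos(\psi_i-\psi_j)\,\dot\psi_j+Q_{ij}\sin(\psi_i-\psi_j)\,\dot\alpha_j$, with
\begin{equation}\label{PQ}
P_{ij}\coloneqq\cos(\alpha_j-\alpha_i)+\frac{3k\cos\alpha_i\cos\alpha_j}{E(\alpha_j)},\qquad
Q_{ij}\coloneqq\sin(\alpha_j-\alpha_i)+\frac{3k\cos\alpha_i\sin\alpha_j}{D(\alpha_j)}.
\end{equation}
The torque balances are $M_{11}=\lambda M_{12}$ and $M_{22}=\lambda M_{21}$. In terms of the angle $\chi\coloneqq\psi_1-\psi_2$ between the bisectors, they become
\begin{equation}\label{reduced}
\begin{pmatrix}P_{11}&-\lambda P_{12}\cos\chi\\-\lambda P_{21}\cos\chi&P_{22}\end{pmatrix}
\begin{pmatrix}\dot\psi_1\\ \dot\psi_2\end{pmatrix}
=\lambda\sin\chi\begin{pmatrix}Q_{12}\,\dot\alpha_2\\-Q_{21}\,\dot\alpha_1\end{pmatrix}.
\end{equation}
This reduction of \eqref{balance} is exact. Its coefficients depend on the configuration only through $\bz\coloneqq(\chi,\alpha_1,\alpha_2)$, and $\bz=\bzero$ is the aligned configuration.

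\begin{theorem}[Invertibility]\label{invertible}
For every $k>0$ and $\lambda\in[0,1)$, the matrix in \eqref{reduced} and the matrix $\bcR$ are invertible near $\bz=\bzero$. If $\lambda<1/(1+3\max\{1,k\})$, they are invertible in every configuration.
\end{theorem}

\begin{proof}
Taking $\dot\alpha_1=\dot\alpha_2=0$ in the reduction shows that the two matrices have isomorphic kernels. The determinant in \eqref{reduced} is $P_{11}P_{22}-\lambda^2P_{12}P_{21}\cos^2\chi$, which equals $16(1-\lambda^2)$ at $\bz=\bzero$. The second claim follows from $P_{ii}\geq1$ and $|P_{ij}|\leq1+3\max\{1,k\}$.
\end{proof}

\section{Breaking of symmetry}

\subsection{A general small stroke}

A \emph{stroke} is a closed, piecewise $C^1$ path $t\mapsto\balpha=(\alpha_1,\alpha_2)$ that is either simple or contained in a segment. Let $\ell$ be its length. A simple stroke encloses a region with centroid $\bar\balpha$ and signed area $A$, positive for counter-clockwise motion. For a stroke in a segment, every one-form in $\balpha$ integrates to zero; we then set $A=0$, and $\bar\balpha$ is immaterial. A superscript $\circ$ denotes an initial value, and $\Delta$ denotes the change over the stroke. We assume that
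\begin{equation}\label{small}
|\bz^\circ|\leq2\eps,\qquad \ell\leq5\eps,
\end{equation}
with $\eps>0$ small. In this subsection, implied constants depend only on $k$ and $\lambda$.

Set $K\coloneqq1+3k$. By \eqref{PQ}, $P_{ij}=4+O(|\bz|^2)$ and $Q_{ij}=K\alpha_j-\alpha_i+O(|\bz|^3)$. Solving \eqref{reduced} near $\bz=\bzero$ gives
\begin{equation}\label{expansion}
\de\psi_1=\frac{\lambda\chi}{4(1-\lambda^2)}\,\Omega+O(|\bz|^4)\cdot\de\balpha,\qquad
\Omega\coloneqq(K\alpha_2-\alpha_1)\,\de\alpha_2-\lambda(K\alpha_1-\alpha_2)\,\de\alpha_1,
\end{equation}
where the remainder is a smooth function of $\bz$. Exchanging the labels gives the formula for $\psi_2$. In particular, $|\dot\bz|\leq2|\dot\balpha|$ in a fixed ball around $\bzero$. For small $\eps$, the solution therefore exists and is unique throughout the stroke, and it satisfies
\begin{equation}\label{apriori}
|\bz|\leq12\eps,\qquad |\dot\psi_i|=O(\eps^2)|\dot\balpha|.
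\end{equation}

To keep track of remainders, write $f=O_r$ for a function of time such that $|f|=O(\eps^r)$ and $|\dot f|=O(\eps^{r-1})|\dot\balpha|$. Orders add under multiplication, and a smooth function of $\bz$ that is $O(|\bz|^r)$ is $O_r$. Since the stroke is closed,
\begin{equation}\label{remainder}
f=O_r\quad\Longrightarrow\quad \int f\,\de\alpha_j=\int(f-f^\circ)\,\de\alpha_j=O(\eps^{r-1}\ell^2).
\end{equation}
By \eqref{small} and \eqref{apriori}, $\psi_i=\psi_i^\circ+O_3$. We may thus freeze $\bt_1$ and $\chi$ at their initial values:
\begin{equation}\label{frozen}
\bt_1=\bt_1^\circ+O_3,\qquad \de\psi_1=\mu\,\Omega+O_4\cdot\de\balpha,\qquad
\mu\coloneqq\frac{\lambda\chi^\circ}{4(1-\lambda^2)}.
\end{equation}

The translation is determined by the rotation. Indeed, $H_i\coloneqq\int_{\alpha_i^\circ}^{\alpha_i}\frac{\cos u}{D(u)}\,\de u$ vanishes at both ends of the stroke, and $\de\bn_i=-\bt_i\,\de\psi_i$. Integration by parts gives $\int\bn_i\,\de H_i=\int H_i\bt_i\,\de\psi_i$, so \eqref{velocity} yields the exact identity
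\begin{equation}\label{parts}
2\Delta\bx_i=\int\Big(H_i-\frac{\sin\alpha_i}{E(\alpha_i)}\Big)\bt_i\,\de\psi_i.
\end{equation}
The factor in parentheses is $(1-k^{-1})\alpha_i-\alpha_i^\circ+O_3$. Its leading part is $O_1$ and the coefficients of $\mu\Omega$ are $O_2$, so inserting \eqref{frozen} leaves a remainder $O_5\cdot\de\balpha$. By \eqref{remainder},
\[
\Delta\psi_1=\mu\oint\Omega+O(\eps^3\ell^2),\qquad
2\Delta\bx_1=\mu\,\bt_1^\circ\oint\big((1-k^{-1})\alpha_1-\alpha_1^\circ\big)\Omega+O(\eps^4\ell^2).
\]
Green's theorem evaluates both integrals:
\[
\oint\Omega=-(1+\lambda)A,\qquad \oint\alpha_1\Omega=\big(K\bar\alpha_2-(2+\lambda)\bar\alpha_1\big)A.
\]
Exchanging the labels of the scallops reverses the signs of both $\mu$ and $A$, and so preserves $\mu A$. Since $\Delta\theta_i=\Delta\psi_i$, we arrive at the following result.

\begin{theorem}[Net motion]\label{loop}
Fix $k>0$ and $\lambda\in(0,1)$. If $\eps$ is sufficiently small and \eqref{small} holds, then, for $i=1,2$,
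\begin{align*}
\Delta\theta_i&=-(1+\lambda)\mu A+O(\eps^3\ell^2),\\
\Delta\bx_i&=\frac{\mu A}2\Big[(1+\lambda)\alpha_i^\circ+(1-k^{-1})\big(K\bar\alpha_{\neg i}-(2+\lambda)\bar\alpha_i\big)\Big]\bt_i^\circ+O(\eps^4\ell^2),
\end{align*}
where $K=1+3k$ and $\mu$ is given by \eqref{frozen}. \qed
\end{theorem}

\subsection{The optimal phase}

The initial data of \cite{ZMB}, with amplitude $\eps$ and phase difference $\phi$, are
\begin{equation}\label{initial}
\theta_1^\circ=\theta_2^\circ=\theta^\circ,\qquad \sigma_1^\circ=\pi+\eps,\qquad \sigma_2^\circ=\pi+\eps\cos\phi.
\end{equation}
In our coordinates,
\[
\balpha^\circ=\frac\eps2(1,\cos\phi),\qquad
\chi^\circ=\alpha_1^\circ-\alpha_2^\circ=\eps\sin^2\frac\phi2,\qquad
\bt_i^\circ=\be(\theta^\circ)+O(\eps).
\]
The quantity to be maximized is $\delta_m(\phi)\coloneqq|\Delta\bx_m|$, where $\bx_m\coloneqq(\bx_1+\bx_2)/2$. All remainders below are uniform in $\phi$ and $\theta^\circ$.

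Fix $\gamma_1,\gamma_2>0$, on which implied constants may now depend. In the \emph{rectangular stroke} of \cite{ZMB}, the controls $(\dot\sigma_1,\dot\sigma_2)$ take the successive values
\begin{equation}\label{rectangle}
(0,-\gamma_2),\qquad(-\gamma_1,0),\qquad(0,\gamma_2),\qquad(\gamma_1,0),
\end{equation}
each for a time $\tau$. Here $A=-\gamma_1\gamma_2\tau^2/4$, $\bar\balpha=\balpha^\circ+O(\tau)$, and $\ell=(\gamma_1+\gamma_2)\tau$. When $\ell\leq5\eps$, Theorem~\ref{loop} gives
\begin{equation}\label{coefficients}
\begin{aligned}
\Delta\theta_i&=\gamma_1\gamma_2\tau^2\bigg[\frac{\lambda\eps\sin^2(\phi/2)}{16(1-\lambda)}+O(\eps^3)\bigg],\\
\Delta\bx_i&=-\gamma_1\gamma_2\tau^2\bigg[\frac{\lambda\eps^2\sin^2(\phi/2)}{64(1-\lambda^2)}\,B_i\,\be(\theta^\circ)+O(\eps^3+\eps\tau)\bigg],
\end{aligned}
\end{equation}
where
\[
B_1=p+q\cos\phi,\qquad B_2=q+p\cos\phi,\qquad p\coloneqq\frac{2+\lambda}k-1,\qquad q\coloneqq3k-2-\frac1k.
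\]
These formulae reproduce all six coefficients $\xi_i,\eta_i,\vartheta_i$ of the Lie bracket expansion in \cite{ZMB}. Since $(B_1+B_2)\sin^2(\phi/2)=\frac12(p+q)\sin^2\phi$, averaging over $i$ gives
\begin{equation}\label{midpoint}
\Delta\bx_m=-\frac{\gamma_1\gamma_2\tau^2\eps^2}2\Big[C\sin^2\phi\;\be(\theta^\circ)+O\Big(\eps+\frac\tau\eps\Big)\Big],\qquad
C\coloneqq\frac{\lambda}{128(1-\lambda^2)}\Big(\frac{1+\lambda}k+3k-3\Big).
\end{equation}
This is the constant of \cite{ZMB}, in units of $L$. It is positive for every $k>0$, because $k^{-1}+3k\geq2\sqrt3>3$.

In the rectangular stroke, $\phi$ enters only through the initial data. It is an actual phase lag in the \emph{sinusoidal stroke}
\begin{equation}\label{sinusoid}
\sigma_1=\pi+\eps\cos\omega t,\qquad \sigma_2=\pi+\eps\cos(\omega t+\phi),\qquad 0\leq t\leq2\pi/\omega,
\end{equation}
which was integrated numerically in \cite{ZMB}. This stroke traces a possibly degenerate ellipse, with $A=-\frac\pi4\eps^2\sin\phi$, $\bar\balpha=\bzero$, and $\ell\leq\sqrt2\,\pi\eps<5\eps$. Since $\chi^\circ(\alpha_1^\circ+\alpha_2^\circ)=\frac14\eps^2\sin^2\phi$, Theorem~\ref{loop} gives
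\begin{equation}\label{midpointsin}
\Delta\bx_m=-\eps^4\big[C'\sin^3\phi\;\be(\theta^\circ)+O(\eps)\big],\qquad C'\coloneqq\frac{\pi\lambda}{256(1-\lambda)}.
\end{equation}

\begin{theorem}[Optimal phase]\label{main}
Fix $k>0$, $\lambda\in(0,1)$, and $\gamma_1,\gamma_2>0$. Take the initial data \eqref{initial}, with $\eps$ sufficiently small. Then, uniformly in $\phi$:
\begin{enumerate}
\item[(i)] for the rectangular stroke \eqref{rectangle} with $(\gamma_1+\gamma_2)\tau\leq5\eps$,
\[
\delta_m(\phi)=\tfrac12C\gamma_1\gamma_2\tau^2\eps^2\big[\sin^2\phi+O(\eps+\tau/\eps)\big];
\]
\item[(ii)] for the sinusoidal stroke \eqref{sinusoid},
\[
\delta_m(\phi)=C'\eps^4\big[|\sin\phi|^3+O(\eps)\big].
\]
\end{enumerate}
Let $\eps\to0$, and in case (i) also $\tau/\eps\to0$. For each fixed $\phi\notin\pi\mathbb Z$, the displacement is eventually non-zero. Its leading term is maximal exactly for $\phi\in\pi/2+\pi\mathbb Z$, and the maximizers of $\delta_m$ itself tend to $\pi/2$ modulo $\pi$.
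\end{theorem}

\begin{proof}
Take norms in \eqref{midpoint} and \eqref{midpointsin}, and recall that $C,C'>0$. If $\phi$ is a maximizer, then $\delta_m(\phi)\geq\delta_m(\pi/2)$. The remainders are uniform, so this forces $|\sin\phi|\to1$.
\end{proof}

Letting first $\tau\to0$ and then $\eps\to0$ in (i) gives Theorem~2 of \cite{ZMB}.\footnote{The display just before that theorem writes the remainder as a factor. We keep it additive, as in the expansions from which that display is deduced. This is necessary: for $\phi=\pi$ and $k=1/2$, Theorem~\ref{loop} leaves a midpoint displacement of order $\tau^2\eps^3$, because $p\neq q$ and $|\bt_1^\circ-\bt_2^\circ|\sim\eps$.}

\section{Numerical validation}

We have run no new simulations, but the one reported in \cite{ZMB} provides an independent check. It uses the sinusoidal stroke with $\eps=0.1$, $k=1/2$, and $\lambda=\ln10/\ln40$, and finds $\delta_m(\pi/2)=2.0318\cdot10^{-6}$. This is compared there with the rectangular prediction $1.7233\cdot10^{-6}$, which is about $15\%$ lower. The latter number is the leading term of Theorem~\ref{main}(i) with $\gamma_1\gamma_2\tau^2=\pi^2\eps^2/4$, so we read both numbers in units of $L$. Theorem~\ref{main}(ii) applies to the stroke actually simulated. Its leading term is $2.0383\cdot10^{-6}$, within $0.4\%$ of the numerical value.

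\section{Dependence on the interaction parameter $\lambda$}

Both $C$ and $C'$ increase with $\lambda$ and vanish as $\lambda\to0$. At $\lambda=0$, system \eqref{reduced} gives $\dot\psi_i=0$, and \eqref{parts} reduces to the scallop theorem $\Delta\bx_i=\bzero$. As $\lambda\to1$, the matrix in \eqref{reduced} degenerates at the aligned configuration, and our estimates are not uniform in this limit.

The coupling enters the right-hand side of \eqref{reduced} through the product $\lambda\sin\chi$. If the bisectors start out parallel, with $\chi^\circ=0$, then constant angles $\psi_1=\psi_2$ solve \eqref{reduced}. This is the only solution as long as the matrix stays invertible, in particular for all small strokes. Identity \eqref{parts} then gives exactly zero displacement, even when the stroke encloses an area. This explains the factor $\sin^2(\phi/2)=\chi^\circ/\eps$ in \eqref{coefficients}.

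\section{Conclusions}

For the constant-coupling model \eqref{density}, the six balance equations reduce exactly to two scalar equations and a quadrature. Near the aligned configuration, one integration by parts and Green's theorem then give the net motion produced by a small stroke.

The optimal phase has a simple origin. For the rectangular stroke, the leading displacement of the midpoint is proportional to the angle $\chi^\circ$ between the bisectors times the total bend $\alpha_1^\circ+\alpha_2^\circ$. For the initial data \eqref{initial}, these are $\eps\sin^2(\phi/2)$ and $\eps\cos^2(\phi/2)$. Their sum is fixed, so their product is largest when they are equal, as they are at $\phi=\pi/2$.

\end{document}
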